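# Tail Behavior of Least Squares under Heavy-Tailed Noise: Characterization and Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares is commonly regarded as being one outlier away from failure. Beyond linear models, however, its behavior under heavy tails is known mostly through upper bounds, whose moment requirements and confidence levels were not known to be sharp even for Hölder classes. We show that a bounded hypothesis class truncates the effect of each outlier, and we count the outliers needed to cause a failure. For every compact class, convex or not, and regularly varying responses, the excess risk exceeds a non-critical level $\varepsilon$ with probability of exact order $(n\mathbf P(|Y|>n))^{\mathcal J(\varepsilon)}$. The integer $\mathcal J(\varepsilon)$ is defined by an interpolation problem. For Hölder balls of smoothness $\gamma>d/2$ and noise with $p>1$ moments, we determine the worst-case error up to constants, uniformly in the sample size and the confidence level. Two moments are necessary and sufficient for the Gaussian rate, and least squares is minimax optimal exactly when $p\ge(2\gamma+d)/(\gamma+d)$. Finally, enlarging the class gives unmodified least squares a logarithmic dependence on the confidence level, and we identify the price in the rate.

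## 1 Introduction

Least squares is the standard way to fit a regression function, and it is often applied to responses with heavy tails. Given iid pairs $(X_i,Y_i)$ and a class $\mathcal F$, it returns

$$
\hat f_n\in\arg\min_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2. \tag{1.1}
$$

For the sample mean and for linear regression, one large response can spoil (1.1) [2, 11]. This has motivated many robust alternatives, such as [12]. Much less is known about (1.1) itself over richer classes. Han and Wellner [8] asked what determines its rate when the noise has only $p$ moments. They, and later Kuchibhotla and Patra [10], gave sufficient conditions for the Gaussian rate. Two questions remained open, even for Hölder balls. How many moments does least squares need? How large is its failure probability?

We answer both by adapting an idea from the work of Wang and Rhee [16] on clipped SGD. Clipping limits what one large noise value can do. Leaving a basin then takes a minimal number of big jumps, and this integer sets the polynomial order of the exit time. Nothing is clipped in (1.1). However, once a large response has pushed the fitted value to the edge of what $\mathcal F$ allows, making it larger has no further effect. The class itself performs the truncation.

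- **Characterization of the failure probability.** For any compact class, Theorem 3.1 identifies the number of big jumps needed for a failure and gives the exact asymptotics of its probability. The model may be nonconvex and misspecified.
- **Characterization of the accuracy–confidence trade-off.** For Hölder classes, Theorem 3.2 gives matching finite-sample upper and lower bounds. Corollary 3.3 deduces the exact moment thresholds.
- **Control through the size of the class.** In a larger class, each outlier does less damage. Corollary 3.4 turns this into a guarantee that is logarithmic in the confidence level.

### 1.1 Overview of the paper

A response of size comparable to $n$ changes the empirical risk by a constant. We call it a *big jump*. A sample contains one with probability of order $\lambda_n=n\mathbf P(|Y|>n)$.

Suppose there are $k$ big jumps, and compare $\hat f_n$ with a hypothesis that takes the same values at those $k$ inputs. The big jumps cancel from this comparison, whatever their size. So $\hat f_n$ is good as long as a good hypothesis can match it at $k$ points. Let $\mathcal J(\varepsilon)$ be the first $k$ at which such matching can force an excess risk above $\varepsilon$. We prove that

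$$
\mathbf P\big(\text{excess risk of }\hat f_n>\varepsilon\big)\asymp\lambda_n^{\mathcal J(\varepsilon)}.
$$

For bounded $L$-Lipschitz functions on an interval with zero regression function, $\mathcal J(\varepsilon)=\lceil 3L\varepsilon/2\rceil$ in the range specified in Section 4. The exponent is a staircase in $\varepsilon$, and it grows with the class.

For finite samples, we divide the domain into $N$ cells, each just wide enough for a bump of full height. The same comparison gives

$$
\|\hat f_n-f_0\|^2\lesssim\frac1N\sum_{Q}\min(V_Q,1),
$$

where $V_Q$ measures the noise in cell $Q$. The $V_Q$ are conditionally independent and heavy-tailed, and they enter in truncated form. A sharp tail bound for one cell, followed by a count of saturated cells, gives the upper bound. Two-point responses show that the resulting confidence term is attained.

### 1.2 Comparison to related works

Han and Wellner [8] consider bounded classes with entropy exponent $a\in(0,2)$ and noise independent of the design. They prove the $L_2$ rate $n^{-1/(2+a)}\vee n^{-1/2+1/(2p)}$ and show that it is sharp for some classes. For Hölder balls $a=d/\gamma$, so their bound gives the Gaussian rate when $p\ge1+2\gamma/d$. Kuchibhotla and Patra [10] allow heteroscedastic noise and use local envelopes. They obtain polynomial tail bounds, but for Hölder balls still require more than two moments.

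For Lipschitz functions on an interval, these two results require $3$ and $7/3$ moments. We show that the threshold is $2$ for the Gaussian rate and $3/2$ for minimax optimality. Ding, Li and Xue [5] give entropy-based upper bounds that allow infinite variance. We are not aware of earlier matching bounds for Hölder least squares across moments and confidence levels, or of a counterpart to Theorem 3.1.

Robustness of empirical risk minimization to outlying labels is known for Lipschitz losses [3], where the loss limits their influence. He, Jurečková, Koenker and Portnoy [9] relate the tails of regression estimators to breakdown points, with the sample size fixed and the error tending to infinity. Our $\mathcal J(\varepsilon)$ is a breakdown number at a finite accuracy, and the sample size grows.

Several ingredients are borrowed. Counting truncated jumps comes from [15, 16], and the separation of big and small jumps follows the large deviation theory of [13]. Lower bounds obtained by fitting spikes to outliers appear in [7, 8]. The two-point construction in our minimax bound follows [4]. For $p=2$, the expectation bound in Appendix B is essentially a standard Hilbert-space calculation.

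Section 2 gives the setting, Section 3 the results, and Section 4 examples. The proofs are in the appendices.

## 2 Notations and Problem Settings

Let $\mathcal X$ be a compact metric space, and let $\mathcal F\subset C(\mathcal X)$ be nonempty and compact in the supremum norm. For example, $\mathcal F$ may be a fixed neural network architecture with a compact set of weights. Assume $\mathbf E|Y|<\infty$, and set

$$
R(f)=\mathbf E\big[f(X)^2-2Yf(X)\big],\qquad \mathcal E(f)=R(f)-\min_{\mathcal F}R .
$$

Let $R_n$ be the empirical version of $R$. Throughout, $\hat f_n$ is any measurable minimizer of $R_n$, which is equivalent to (1.1). We write $x\wedge y=\min(x,y)$.

**Assumption 1 (Regularly Varying Responses).** The function $H(t)=\mathbf P(|Y|>t)$ is regularly varying with index $-\alpha$, where $\alpha>1$. Given $|Y|>t$, the law of $((X,\operatorname{sign}Y),|Y|/t)$ converges weakly to $\mathbf S\times\mathrm{Pareto}(\alpha)$ as $t\to\infty$. The measure $\mathbf S$ has full support on $\mathcal X\times\{\pm1\}$.

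Let $\nu$ be the image of $\mathbf S\times\alpha r^{-\alpha-1}dr$, $r>0$, under $((x,s),r)\mapsto(x,sr)$.

The finite-sample results do not use Assumption 1. They concern $\mathcal X=[0,1]^d$, with $\|\cdot\|$ the Lebesgue $L_2$ norm. Fix $\gamma>d/2$, $p>1$ and $\kappa\ge1$, and let $s=\lceil\gamma\rceil-1$.

For an integer $m\ge1$, let $\mathcal H_m$ be the set of $f$ such that $f(\cdot/m)$ lies in the unit Hölder ball on $[0,m]^d$. That is, its derivatives of order at most $s$ are bounded by $1$, and those of order $s$ are $(\gamma-s)$-Hölder with constant $1$. So functions in $\mathcal H_m$ have height at most $1$ and Hölder constant at most $m^\gamma$, and $\mathcal H_1\subset\mathcal H_m$. The *cells* are the $N=m^d$ grid cubes of side $1/m$.

**Assumption 2 (Smoothness and Gluing).** We have $\mathcal H_m\subset\mathcal F\subset\kappa\mathcal H_m$. For all $f,f'\in\mathcal F$ and every union $U$ of cells, some $g\in\mathcal F$ equals $f$ on $U$ and equals $f'$ at all points farther than $\kappa/m$ from $U$.

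Gluing is automatic when $m=1$, so the usual Hölder balls of fixed radius are covered. Section 4 gives examples for every $m$.

**Assumption 3 (Moments).** The input $X$ has a fixed density with values in $[1/\kappa,\kappa]$. Also, $Y=f_0(X)+\xi$, where $f_0\in\mathcal F$, $\mathbf E[\xi\mid X]=0$ and $\mathbf E[|\xi|^p\mid X]\le1$.

Let $\mathcal P$ be the set of laws satisfying Assumption 3. Under Assumptions 2 and 3, the constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $(\gamma,d,p,\kappa)$.

## 3 Main Results

### 3.1 Characterization of the failure probability

For $\boldsymbol x\in\mathcal X^k$, write $f(\boldsymbol x)=(f(x_1),\dots,f(x_k))$. An *extreme pattern* at $\boldsymbol x$ is an extreme point of the convex hull of $\{f(\boldsymbol x):f\in\mathcal F\}$. Every extreme pattern is realized by a member of $\mathcal F$. Set $e_0=0$ and

$$
e_k=\sup_{\boldsymbol x\in\mathcal X^k}\ \sup_{\boldsymbol v\text{ extreme at }\boldsymbol x}\ \min\{\mathcal E(g):g\in\mathcal F,\ g(\boldsymbol x)=\boldsymbol v\},
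\qquad
\mathcal J(\varepsilon)=\min\{k:e_k>\varepsilon\}.
$$

Repeating a point shows that $e_k$ is nondecreasing. If $\mathcal F$ is convex, the inner minimum is convex in $\boldsymbol v$, so the word "extreme" can be dropped. In that case, $\mathcal J(\varepsilon)$ is the size of the smallest realizable sample that rules out every hypothesis of excess risk at most $\varepsilon$.

The effect of $k$ big jumps with inputs $\boldsymbol x$ and sizes $n\boldsymbol z$ is described by the tilted risk

$$
R_{\boldsymbol x,\boldsymbol z}(f)=R(f)-2\langle\boldsymbol z,f(\boldsymbol x)\rangle .
$$

For $\nu^k$-almost every $(\boldsymbol x,\boldsymbol z)$, all its minimizers have the same excess risk (see Appendix A). We denote this value by $G_k(\boldsymbol x,\boldsymbol z)$.

**Theorem 3.1.** *Let $\mathcal F$ be compact, with $\|f\|_\infty\le1$ for all $f\in\mathcal F$. Let $k\ge1$ and $\varepsilon>e_{k-1}$.*

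*(i) If $\mathbf E|Y|^p<\infty$ for some $p>1$, then $\mathbf P(\mathcal E(\hat f_n)>\varepsilon)=o(n^{-k(p-1)})$.*

*(ii) Under Assumption 1, with $\lambda_n=nH(n)$,*

$$
\frac{\nu^k\{G_k>\varepsilon\}}{k!}\le\liminf_{n\to\infty}\frac{\mathbf P(\mathcal E(\hat f_n)>\varepsilon)}{\lambda_n^k}
\le\limsup_{n\to\infty}\frac{\mathbf P(\mathcal E(\hat f_n)>\varepsilon)}{\lambda_n^k}\le\frac{\nu^k\{G_k\ge\varepsilon\}}{k!}<\infty .
$$

*The left side is positive if and only if $\varepsilon<e_k$.*

*(iii) As $j\to\infty$, $e_j\uparrow\max_{\mathcal F}\mathcal E$.*

Thus, under Assumption 1, the failure probability has exact order $\lambda_n^{\mathcal J(\varepsilon)}$ at every level $\varepsilon\in(0,\max\mathcal E)$ other than the critical levels $e_1,e_2,\dots$. We do not determine the order at those levels. The two constants in (ii) agree for all but countably many $\varepsilon$. Letting $\alpha\downarrow p$ shows that the exponent in (i), with $k=\mathcal J(\varepsilon)$, cannot be improved in general.

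### 3.2 Characterization of the accuracy–confidence trade-off

We now work under Assumptions 2 and 3. The worst-case squared error at confidence $1-\delta$ is

$$
\varepsilon_n(\delta)=\inf\Big\{t:\ \sup_{\mathcal P}\mathbf P\big(\|\hat f_n-f_0\|^2>t\big)\le\delta\Big\}.
$$

Define the exponents

$$
a=\frac d\gamma,\qquad \bar p=p\wedge2,\qquad p'=\frac{\bar p}{\bar p-1},\qquad q=\frac{2+a}{1+a}=\frac{2\gamma+d}{\gamma+d},
$$

and the scales

$$
b=\frac nN,\qquad \lambda=nb^{-p},\qquad r_*=b^{-1/(p'+a)},\qquad \ell=\log\frac1\delta .
$$

An outlier of size $b$ saturates a cell, so $b$ acts as a truncation threshold. The expected number of such outliers is at most $\lambda$. The effective number of big jumps at confidence $1-\delta$ is

$$
J_\delta=\begin{cases}(\lambda/\delta)^{q/p},&\lambda\le\delta,\\[4pt] \lambda+\dfrac{\ell}{\log(e+\ell/\lambda)},&\lambda>\delta.\end{cases}
$$

The first line describes one jump that is too small to saturate its cell. The second is the order of a Poisson quantile.

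**Theorem 3.2.** *Under Assumptions 2 and 3, for all $1\le N\le n$ and $0<\delta\le1/16$,*

$$
\varepsilon_n(\delta)\asymp1\wedge\Big(r_*^2+\frac{J_\delta}{N}\Big).
$$

*The lower bound of order $r_*^2$ holds for every estimator.*

Taking $m=1$ answers the question about moments.

**Corollary 3.3.** *Under the conditions of Theorem 3.2 with $m=1$,*

$$
\varepsilon_n(\delta)\asymp1\wedge\Big(n^{-\frac2{p'+a}}+\Big(\frac{n^{1-p}}\delta\Big)^{q/p}\Big),
\qquad
\sup_{\mathcal P}\mathbf E\|\hat f_n-f_0\|^2\asymp n^{-\frac2{p'+a}}+n^{1-p}.
$$

*The minimax rate over $\mathcal P$ is $n^{-2/(p'+a)}$. Both in expectation and at fixed confidence, least squares attains the Gaussian rate $n^{-2\gamma/(2\gamma+d)}$ if and only if $p\ge2$. It attains the minimax rate if and only if $p\ge(2\gamma+d)/(\gamma+d)$.*

Since $q<2$, least squares remains optimal for a range of noise laws with infinite variance.

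### 3.3 Control of the failure probability

Take $p=2$ and $f_0\in\mathcal H_1$. With $m=1$, the worst-case error is of constant order once $\delta<1/n$. Increasing $m$ raises the typical error but lowers the truncation threshold $b$. The next result balances these effects.

**Corollary 3.4.** *Let $p=2$, let $(\mathcal F_m)$ satisfy Assumption 2 with a common $\kappa$, and let $e^{-n}\le\delta\le1/16$. There is $m=m(n,\delta)$ such that, under Assumption 3 with $f_0\in\mathcal H_1$, least squares over $\mathcal F_m$ satisfies*

$$
\|\hat f_n-f_0\|^2\lesssim\Big(\frac{\log(1/\delta)}n\Big)^{\frac{2\gamma}{4\gamma+d}}
$$

*with probability at least $1-\delta$. Conversely, suppose that $n$ is large and $\delta<1/n$. For every $m$ with $m^d\le n$, there is a law with constant $f_0$ under which the squared error is $\gtrsim(\ell/(n\log n))^{2\gamma/(4\gamma+d)}$ with probability greater than $\delta$.*

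Enlarging the class therefore buys logarithmic confidence without changing the loss. It changes the exponent from $2\gamma/(2\gamma+d)$ to $2\gamma/(4\gamma+d)$, and no choice of $m^d\le n$ avoids this price.

## 4 Examples

**Linear predictors.** Let $X$ be uniform on the unit sphere of $\mathbb R^d$, let $\mathbf E[Y\mid X]=0$, and let $\mathcal F=\{\langle\theta,\cdot\rangle:|\theta|\le1\}$. The pattern $f(x)=1$ forces $\theta=x$. Hence $e_1=\max\mathcal E$, and a single big jump governs every level.

**Lipschitz functions.** Let $X$ be uniform on $[0,1]$, let $\mathbf E[Y\mid X]=0$, and let $\mathcal F$ consist of the $L$-Lipschitz functions bounded by $1$. For $f,f'\in\mathcal F$ and a nonempty closed set $U$, put

$$
g=\min\Big\{\max\Big\{f',\ \max_{x\in U}\big(f(x)-L|\cdot-x|\big)\Big\},\ \min_{x\in U}\big(f(x)+L|\cdot-x|\big)\Big\}. \tag{4.1}
$$

Then $g\in\mathcal F$ and $g=f$ on $U$. With $f'=0$ and $U=\{x_1,\dots,x_k\}$, we have $|g|\le\max_j(1-L|\cdot-x_j|)_+$. Hence $e_k\le2k/(3L)$. If $2k\le L$, the pattern $(1,\dots,1)$ at $x_j=(2j-1)/L$ gives equality. Under Assumption 1, it follows that

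$$
\mathbf P\big(\|\hat f_n\|^2>\varepsilon\big)\asymp\big(nH(n)\big)^{\lceil3L\varepsilon/2\rceil}
$$

whenever $3L\varepsilon/2$ is not an integer and its ceiling is at most $L/2$.

**Classes with gluing.** For $\gamma\le1$, use (4.1) with $m^\gamma|\cdot-x|^\gamma$ in place of $L|\cdot-x|$. This shows that $\mathcal H_m$ itself satisfies Assumption 2.

For general $\gamma$, take a smooth partition of unity $(\psi_Q)$ at scale $1/m$, and set $\mathcal F_m=\{\sum_Q\psi_Qf_Q:f_Q\in\mathcal H_m\}$. This is the unit ball of a norm equivalent to that of $\mathcal H_m$, uniformly in $m$. To glue, use the components of $f$ for those $\psi_Q$ whose support meets $U$, and the components of $f'$ for the rest. We do not claim gluing for $\mathcal H_m$ itself when $\gamma>1$ and $m>1$.

---

Appendix A proves Theorem 3.1. Appendix B analyzes the noise in one cell. Appendices C and D prove the two halves of Theorem 3.2, and Appendix E proves the corollaries.

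## A Proof of Theorem 3.1

The first lemma is the truncation mechanism. Its conclusion does not depend on the jump sizes.

**Lemma A.1.** *Let $\sup_{\mathcal F}|\tilde R-R|\le\eta$, $\boldsymbol x\in\mathcal X^k$ and $\boldsymbol z\in\mathbb R^k$. If $f$ minimizes $\tilde R(f)-2\langle\boldsymbol z,f(\boldsymbol x)\rangle$ over $\mathcal F$, then $\mathcal E(f)\le e_k+2\eta$.*

*Proof.* The case $k=0$ is immediate. Otherwise, write $f(\boldsymbol x)=\sum_l\theta_l\boldsymbol v_l$ as a finite convex combination of extreme patterns. Choose $g_l\in\mathcal F$ with $g_l(\boldsymbol x)=\boldsymbol v_l$ and $\mathcal E(g_l)\le e_k$. Compare $f$ with each $g_l$, and average the inequalities with weights $\theta_l$. The terms in $\boldsymbol z$ cancel, leaving $\tilde R(f)\le\sum_l\theta_l\tilde R(g_l)$. ∎

Next we control the small jumps. Let

$$
R_n^c(f)=\frac1n\sum_i\big[f(X_i)^2-2Y_i\mathbf 1\{|Y_i|\le cn\}f(X_i)\big].
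$$

**Lemma A.2.** *Suppose $\mathbf E|Y|^p<\infty$ for some $p\in(1,2]$. For all $\eta,M>0$ and all sufficiently small $c>0$, we have $\mathbf P(\sup_{\mathcal F}|R_n^c-R|>\eta)=O(n^{-M})$.*

*Proof.* We use Bennett's inequality in the following form. A sum of independent centered variables, each bounded by $B$ and with total variance at most $v$, exceeds $t$ in absolute value with probability at most $2\exp(-\frac t{2B}\log(1+tB/v))$.

Fix $|\phi|\le1$ and $\eta'>0$. Apply the inequality to the centered versions of $Y_i\mathbf 1\{|Y_i|\le cn\}\phi(X_i,Y_i)$, with $B=2cn$, $v=n(cn)^{2-p}\mathbf E|Y|^p$ and $t=\eta'n$. The resulting probability is $O(n^{-(p-1)\eta'/(4c)})$. The means converge to $\mathbf E[Y\phi]$.

First take $\phi=\operatorname{sign}(y)$ and $\eta'=1$. Outside the exceptional event, $R_n^c$ and $R$ are $(4+2\mathbf E|Y|)$-Lipschitz in the supremum norm. It therefore suffices to control them to accuracy $\eta/2$ on a finite net of $\mathcal F$ that does not depend on $n$ or $c$. For each $f$ in the net, take $\phi=f(x)$ for the linear term and use Hoeffding's inequality for the quadratic term. Finally, choose $c$ small. ∎

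**Proof of part (i).** Take $\eta=(\varepsilon-e_{k-1})/2$, and let $K_n=\#\{i:|Y_i|>cn\}$. If $K_n<k$ and $\sup|R_n^c-R|\le\eta$, Lemma A.1 gives $\mathcal E(\hat f_n)\le\varepsilon$. So for any $M$ and all small $c$,

$$
\mathbf P\big(\mathcal E(\hat f_n)>\varepsilon,\ K_n<k\big)=O(n^{-M}). \tag{A.1}
$$

Also, $\mathbf P(K_n\ge k)\le(n\mathbf P(|Y|>cn))^k=o(n^{-k(p-1)})$.

**Proof of part (ii).** We first check that $G_k$ is well defined. The function $\boldsymbol z\mapsto-\min_fR_{\boldsymbol x,\boldsymbol z}(f)$ is finite and convex, and every minimizer $f$ supplies the subgradient $2f(\boldsymbol x)$. At a point of differentiability, all minimizers share $f(\boldsymbol x)$, and hence share $R(f)$. Lebesgue-almost every $\boldsymbol z$ is such a point. By Fubini's theorem, this holds $\nu^k$-almost everywhere.

Choose $c$ so that (A.1) holds with some $M>k(\alpha-1)$, and so that $e_{k-1}+4c<\varepsilon$. Regular variation gives

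$$
\mathbf P(K_n>k)=o(\lambda_n^k),\qquad \mathbf P(K_n=k)\sim c^{-k\alpha}\lambda_n^k/k!.
$$

Condition on $K_n=k$. By exchangeability, we may label the big jumps $1,\dots,k$. Then $(X_j,Y_j/n)_{j\le k}$ converges in law to $c^{k\alpha}\nu^k$ restricted to $\{\min_j|z_j|>c\}$. The other observations are conditioned on an event whose probability tends to one. The uniform law of large numbers therefore gives $\eta_n:=\sup|R_n^c-R|\to0$ in conditional probability.

The estimator minimizes the tilted risk up to an error $2\eta_n$. Since $\mathcal F$ is compact, the jumps and $\hat f_n$ are jointly tight. The tilted risk is jointly continuous. So in any subsequential limit $(\boldsymbol x,\boldsymbol z,f)$, the function $f$ almost surely minimizes $R_{\boldsymbol x,\boldsymbol z}$. Consequently, $\mathcal E(\hat f_n)$ converges in conditional law to $G_k(\boldsymbol x,\boldsymbol z)$.

If $|z_j|\le c$ for some $j$, absorb that term into $\tilde R$ in Lemma A.1. This gives $G_k\le e_{k-1}+4c<\varepsilon$. Hence $\{G_k\ge\varepsilon\}\subset\{\min_j|z_j|>c\}$, and the latter set has finite measure $c^{-k\alpha}$. The portmanteau theorem now gives the stated inequalities.

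It remains to check positivity. If $\varepsilon\ge e_k$, then $G_k\le\varepsilon$ by Lemma A.1. If $\varepsilon<e_k$, some extreme pattern $f(\boldsymbol x)$ is not realized in the compact set $\mathcal F_\varepsilon=\{\mathcal E\le\varepsilon\}$. Being extreme, it also lies outside the convex hull of the patterns of $\mathcal F_\varepsilon$. Strict separation and scaling give $\boldsymbol z$ with

$$
2\langle\boldsymbol z,f(\boldsymbol x)\rangle-\max_{g\in\mathcal F_\varepsilon}2\langle\boldsymbol z,g(\boldsymbol x)\rangle>\max_{\mathcal F}\mathcal E .
$$

This inequality persists in a neighborhood of $(\boldsymbol x,\boldsymbol z)$, where it rules out any minimizer in $\mathcal F_\varepsilon$. The neighborhood has positive $\nu^k$-measure because $\mathbf S$ has full support.

**Proof of part (iii).** Fix $f\in\mathcal F$, and let $x_1,\dots,x_j$ be a fine net of $\mathcal X$. Construct $g_l$ and $\theta_l$ as in Lemma A.1, and put $\bar g=\sum_l\theta_lg_l$. Convexity of $R$ gives $R(\bar g)\le\min_{\mathcal F}R+e_j$. The functions $\bar g$ and $f$ agree on the net. By equicontinuity of $\mathcal F$, $\|\bar g-f\|_\infty\to0$ as the net is refined. Thus $\mathcal E(f)\le\lim_je_j$. ∎

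## B The Noise in One Cell

We use the following inequality. Let $Z_i$ be independent centered elements of a separable Banach space with norm $|\cdot|$, and let $S=\sum_iZ_i$. For $p>1$ and $t>0$,

$$
\mathbf P\big(|S|\ge2\mathbf E|S|+t\big)\le C_p\,t^{-p}\sum_i\mathbf E|Z_i|^p+\mathbf 1\{p>2\}\,e^{-t^2/(3v)}. \tag{B.1}
$$

Here $v$ is the supremum of $\sum_i\mathbf E\phi(Z_i)^2$ over $\phi$ in the dual unit ball. For $p\le2$, (B.1) follows from de Acosta's bound $\mathbf E\big||S|-\mathbf E|S|\big|^p\le C_p\sum_i\mathbf E|Z_i|^p$ [1]. For $p>2$, it is the Fuk–Nagaev inequality of Einmahl and Li [6].

We also use a consequence of Taylor's theorem and the equivalence of norms on polynomials. If $f\in2\kappa\mathcal H_m$ and $Q'$ is a cube of side $1/m'\le1/m$, then

$$
\sup_{Q'}|f|\lesssim(m')^{d/2}\|f\|_{L_2(Q')}+(m/m')^\gamma. \tag{B.2}
$$

Let $\mathcal U=2\kappa\mathcal H_1$. Optimizing (B.2) over $m'$ gives $\|u\|_\infty\lesssim\|u\|^{2/(2+a)}$ for $u\in\mathcal U$.

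Consider $k$ iid pairs $(X_i,\xi_i)$. Assume the moment conditions of Assumption 3, and a design density with values in $[\kappa^{-2},\kappa^2]$. Write $P$ and $P_k$ for the population and empirical means, and define

$$
D(u)=P_k(u^2-2\xi u),\qquad V=\sup_{u\in\mathcal U}\Big(|D(u)-Pu^2|-\tfrac12Pu^2\Big)\ge0 .
$$

**Lemma B.1.** *Let $t_k=k^{-2/(p'+a)}$. Then*

$$
\mathbf P(V>t)\lesssim k^{1-p}t^{-p/q}\qquad(Ct_k\le t\le1), \tag{B.3}
$$

$$
\mathbf E(V\wedge y)\lesssim t_k+k^{1-p}y^{1-p/q}\qquad(0<y\le1). \tag{B.4}
$$

*Proof.* For $r\lesssim1$, put $\mathcal U_r=\{u\in\mathcal U:Pu^2\le r^2\}$ and $Z(r)=\sup_{\mathcal U_r}|D(u)-Pu^2|$. On $\mathcal U_r$ we have $\|u\|_\infty\lesssim\bar h$, where $\bar h=r^{2/(2+a)}$.

**Step 1: a multiscale bound.** Let $\sigma_i$ be independent random signs. Symmetrization and contraction give

$$
\mathbf EZ(r)\lesssim\mathbf E\sup_{\mathcal U_r}|P_k(\sigma\xi u)|+\mathbf E\sup_{\mathcal U_r}|P_k(\sigma u)| .
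$$

We bound the first term using only $\mathbf E|\xi|^{\bar p}\le1$. The second term is then the case $\xi\equiv1$.

Let $\Pi_j$ be the $L_2$ projection onto piecewise polynomials of degree at most $s$ on dyadic cubes of side $2^{-j}$. Put $h_j=2^{-j\gamma}$. Let $j_0$ be the largest $j\ge0$ with $h_j\ge1\wedge\bar h$. Set $u_{j_0}=\Pi_{j_0}u$, and $u_j=(\Pi_j-\Pi_{j-1})u$ for $j>j_0$. The projections are uniformly bounded in supremum norm, so Taylor's theorem and orthogonality give

$$
u=\sum_{j\ge j_0}u_j,\qquad \|u_j\|_\infty\lesssim h_j,\qquad \sum_{j\ge j_0}\|u_j\|^2=\|u\|^2\lesssim r^2 .
$$

An orthonormal basis $(\phi_{jl})_l$ of the range of $\Pi_j$ satisfies $\sum_l\phi_{jl}^2\lesssim h_j^{-a}$. For thresholds $\tau_j$, define

$$
B_j=P_k\big(|\xi|\mathbf 1\{|\xi|>\tau_j\}\big),\qquad
S_j^2=\sum_l\Big(P_k\big(\sigma\xi\mathbf 1\{|\xi|\le\tau_j\}\phi_{jl}\big)\Big)^2 .
$$

Then

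$$
|P_k(\sigma\xi u)|\lesssim\sum_{j\ge j_0}\big(h_jB_j+\|u_j\|S_j\big),\qquad
\mathbf ES_j^2\lesssim\frac{\mathbf E[\xi^2\mathbf 1\{|\xi|\le\tau_j\}]}{kh_j^a}. \tag{B.5}
$$

For levels with $h_j<r$, take $\tau_j=(kh_j^a)^{1/\bar p}$ and use $\|u_j\|\lesssim h_j$. Each such level contributes $\lesssim h_j(kh_j^a)^{-1/p'}$ to the expected supremum. Since $a<2\le p'$, these contributions sum to $\lesssim r^2(kr^{p'+a})^{-1/p'}$.

For levels with $h_j\ge r$, take $\tau_j=kh_j^{1+a}$. By Cauchy–Schwarz across levels, they contribute $\lesssim A+r\sqrt A$, where

$$
A=\mathbf E\sum_{j\ge j_0:\,h_j\ge r}\min\Big\{h_j|\xi|,\ \frac{\xi^2}{kh_j^a}\Big\}.
$$

For fixed $\xi$, the summands decay geometrically on both sides of the largest one. So the sum is at most a constant times its largest term. Taking a weighted geometric mean gives

$$
\min\Big\{h|\xi|,\frac{\xi^2}{kh^a}\Big\}\le|\xi|^{\bar p}k^{1-\bar p}h^{(1+a)(q-\bar p)}. \tag{B.6}
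$$

We use $h_j\ge r$ when $p\ge q$, and $h_j\lesssim\bar h$ when $p<q$. This yields

$$
\frac A{r^2}\lesssim\begin{cases}(kr^{p'+a})^{1-\bar p},&p\ge q,\\ k^{1-p}r^{-2p/q},&p<q.\end{cases}
$$

In proving (B.3), we may assume that $k^{1-p}t^{-p/q}$ is below a small constant, since the claim is otherwise trivial. For $C$ large enough, the bounds above then give $\mathbf EZ(r)\le r^2/16$ whenever $r^2\ge t\ge Ct_k$.

**Step 2: the tail.** Apply (B.1) in $C(\mathcal U_r)$ to

$$
Z_i(u)=u(X_i)^2-2\xi_iu(X_i)-Pu^2 .
$$

We have $\mathbf E|Z_i|^p\lesssim\bar h^p$, and $v\lesssim kr^2$ when $p>2$. Since $r^2/\bar h=r^{2/q}$,

$$
\mathbf P\big(Z(r)>r^2/4\big)\lesssim k^{1-p}r^{-2p/q}+\mathbf 1\{p>2\}e^{-ckr^2}.
$$

When $p>2$, we have $kr^2\ge k^{a/(2+a)}$, so the first term absorbs the second. If $V>t$, then $Z(r)>r^2/4$ for some $r^2=2^it\le8\kappa^2$ with $i\ge0$. Summing over $i$ proves (B.3).

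**Step 3: the truncated mean.** For $p<q$, integrate (B.3) up to $y$. For $p>q$, integration gives $\mathbf E(V\wedge1)\lesssim t_k+k^{1-p}t_k^{1-p/q}$. This is $\lesssim t_k$, because $p'\le2+a$ implies $q(1-1/p)\ge q/p'\ge2/(p'+a)$.

For $p=q$, integration would lose a logarithm, so we argue directly. Write $V\le V'+V''$, where

$$
V'=\sup_{\mathcal U}\big(2|P_k(\xi u)|-\tfrac14Pu^2\big),\qquad V''=\sup_{\mathcal U}\big(|P_ku^2-Pu^2|-\tfrac14Pu^2\big).
$$

The preceding argument with $\xi=0$ and $p=2$ applies to $V''$, with only the constants changed. It gives $\mathbf E(V''\wedge1)\lesssim k^{-2/(2+a)}\le t_k$.

For $V'$, symmetrize and use (B.5) with $j_0=0$ and $\tau_j=kh_j^{1+a}$ at every level. Since $C\|u_j\|S_j-c\|u_j\|^2\lesssim S_j^2$, the geometric decay and (B.6) give

$$
\mathbf EV'\lesssim\mathbf E\sum_{j\ge0}\min\Big\{h_j|\xi|,\frac{\xi^2}{kh_j^a}\Big\}\lesssim k^{1-q}=t_k .
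$$

This proves (B.4). ∎

## C Proof of the Upper Bound in Theorem 3.2

The squared error is always at most $4\kappa^2$. We may assume that $b$ exceeds a large constant, since otherwise $r_*\gtrsim1$.

Let $n_Q$ be the number of inputs in cell $Q$. Call $Q$ *regular* if $\frac12\mathbf En_Q\le n_Q\le2\mathbf En_Q$; in that case $n_Q\asymp b$. For a regular cell, rescale $Q$ to the unit cube, let $V_Q$ be the variable of Lemma B.1, and put $W_Q=V_Q\wedge1$. For an irregular cell, put $W_Q=1$.

**Lemma C.1.** *Almost surely, $\|\hat f_n-f_0\|^2\lesssim N^{-1}\sum_QW_Q$.*

*Proof.* Call $Q$ *bad* if $W_Q=1$, and *good* otherwise. By Assumption 2, some $g\in\mathcal F$ equals $\hat f_n$ on the bad cells and equals $f_0$ farther than $\kappa/m$ from them. Put

$$
L_Q(f)=\sum_{X_i\in Q}\big[(f-f_0)(X_i)^2-2\xi_i(f-f_0)(X_i)\big].
$$

Since $R_n(\hat f_n)\le R_n(g)$ and the bad cells cancel,

$$
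\sum_{Q\text{ good}}L_Q(\hat f_n)\le\sum_{Q\text{ good}}L_Q(g).
$$

On a good cell, the definition of $V_Q$ gives

$$
L_Q(\hat f_n)\ge cn\int_Q(\hat f_n-f_0)^2-CbW_Q,\qquad L_Q(g)\le Cb .
$$

Moreover, $L_Q(g)=0$ unless $Q$ lies within $\kappa/m$ of a bad cell, and each bad cell has boundedly many such neighbors. This bounds the error on the good cells. Each bad cell adds at most $4\kappa^2/N$. ∎

It remains to show that $\sum_QW_Q\lesssim Nr_*^2+J_\delta$ with probability at least $1-\delta$.

**Irregular cells.** Fix any $j$ cells, and apply Chernoff's bound to their total count. They are all overfull with probability at most $e^{-jb/(8\kappa)}$, and the same bound holds for all being underfull. Since $b$ is large, $Ne^{-b/(8\kappa)}\le Nb^{1-p}/4=\lambda/4$.

If $\lambda\le\delta$, there are no irregular cells with probability at least $1-\delta/2$. If $\lambda>\delta$, let $O$ be the number of overfull cells. Expanding over sets $I$ of cells,

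$$
\mathbf Ee^{\theta O}=\sum_I(e^\theta-1)^{|I|}\,\mathbf P(\text{all cells in }I\text{ are overfull})\le\exp(\lambda e^\theta).
$$

Taking $\theta=\log(e+\ell/\lambda)$ gives $O\lesssim J_\delta$ with probability at least $1-\delta/4$. The same argument applies to underfull cells.

**Regular cells.** Condition on which cell contains each input. The $W_Q$ are then independent. By Lemma B.1, there is $C_1\ge1$ such that every regular cell satisfies

$$
\mathbf P(W_Q>t)\le C_1\frac\lambda Nt^{-p/q}\qquad\text{for }t\ge t_0:=C_1r_*^2 .
$$

Define

$$
y=1\wedge(4C_1\lambda/\delta)^{q/p},\qquad \lambda_y=\lambda y^{-p/q},\qquad T_Q=\frac{W_Q\wedge y}{y}\mathbf 1\{W_Q>t_0\}.
$$

With probability at least $1-\delta/4$, every regular cell has $W_Q\le t_0+yT_Q$. This is automatic if $y=1$, and follows from a union bound otherwise. By (B.4), $y\sum_Q\mathbf ET_Q\lesssim Nr_*^2+y\lambda_y$.

For $T\in[0,1]$ and $\theta>0$, we have $e^{\theta T}-1\le2\theta T+e^\theta\mathbf 1\{T>1/\theta\}$. Therefore

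$$
\log\mathbf Ee^{\theta\sum T_Q}\le2\theta\sum\mathbf ET_Q+C_1\lambda_y\theta^{p/q}e^\theta\le2\theta\sum\mathbf ET_Q+C\lambda_ye^{2\theta}.
$$

Take $\theta=\frac12\log(e+\ell/\lambda_y)$ and apply Markov's inequality. Outside a further event of probability $\delta/4$,

$$
\sum_{Q\text{ regular}}W_Q\lesssim Nr_*^2+y\Big(\lambda_y+\frac\ell{\log(e+\ell/\lambda_y)}\Big).
$$

If $\lambda>\delta$, then $y=1$ and the last term is $J_\delta$. If $\lambda\le\delta$, then $\lambda_y\le\delta$, so the bracket is bounded, and $y\lesssim J_\delta$. The exceptional probabilities sum to at most $\delta$. ∎

## D Proof of the Lower Bound in Theorem 3.2

For $h\in(0,1]$, let $m_h=\lceil mh^{-1/\gamma}\rceil$, so that $m_h^d\asymp Nh^{-a}$. If $\psi\in C\mathcal H_{m_h}$, then $ch\psi\in\mathcal H_m$ for a small constant $c$.

### D.1 The minimax term

Take $h=r_*$ and $M=m_h^d$. In each grid cube of side $1/m_h$, place a rescaled copy $\psi_j$ of a fixed smooth bump with values in $[0,1]$. For $\omega\in\{0,1\}^M$, let $f_\omega=ch\sum_j\omega_j\psi_j\in\mathcal F$.

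For $p\le2$, let $z=h^{-1/(p-1)}$, and let $Y\in\{0,z\}$ with $\mathbf P(Y=z\mid X)=f_\omega(X)/z$. Then $\mathbf E[|\xi|^p\mid X]\le2^pc\le1$. Changing one bit of $\omega$ changes the law of the sample by at most $\kappa cnh/(zM)\le\kappa c$ in total variation.

For $p>2$, use centered Gaussian noise with $p$-th absolute moment one. Changing one bit gives Kullback–Leibler divergence $\lesssim nc^2h^2/M\le c^2$.

In both cases, the total variation distance is at most $1/2$ for small $c$. By Assouad's lemma [14, Theorem 2.12], any estimator of $\omega$ then has expected Hamming error at least $M/4$ for some $\omega$. Its Hamming error is therefore at least $M/8$ with probability at least $1/7$. Apply this to the $f_{\hat\omega}$ nearest to an arbitrary estimator of $f_0$. That estimator has squared error $\gtrsim r_*^2$ with probability at least $1/7>\delta$.

### D.2 The big-jump term

**Lemma D.1.** *Let $r_*\le h\le1$, $z=bh^{1+a}$ and $\pi\le(2z)^{-p}$. Independently of $X$, let $Y=z$ with probability $\pi$ and $Y=0$ otherwise. This law lies in $\mathcal P$, with $f_0\equiv z\pi\le r_*$. Let $K=\#\{i:Y_i=z\}$. Given any value of $K$ in $[1,Nh^{-a}]$, with conditional probability at least $1/2$,*

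$$
\|\hat f_n\|^2\ge c_0Kh^{2+a}/N .
$$

*Proof.* We have $z\ge r_*^{1-p'}\ge1$. Hence $z\pi\le z^{1-\bar p}\le r_*$ and $\mathbf E|\xi|^p\le(2z)^p\pi\le1$.

Let $x_1,\dots,x_K$ be the inputs with response $z$. Take a smooth partition of unity at scale $1/m_h$, sum the elements whose support contains some $x_j$, and multiply by $ch$. The result $g$ lies in $\mathcal H_m$, equals $ch$ at every $x_j$, and satisfies $0\le g\le ch$. Its support has volume $\lesssim Kh^a/N$.

Since $bh^a\ge1$, Markov's inequality shows that, with conditional probability at least $3/4$,

$$
\sum_ig(X_i)^2\le Cc^2h^2Kbh^a\le cKhz,
$$

provided $c$ is small. On this event, $nR_n(\hat f_n)\le nR_n(g)\le-cKhz$. It follows that

$$
\sum_{j\le K}\hat f_n(x_j)\ge cKh/2. \tag{D.1}
$$

Now use the finer grid of side $1/m_{\eta h}$, where $\eta$ is a small constant. Let $K_{Q'}$ count the $x_j$ in its cube $Q'$. Since $K\le m_{\eta h}^d$, we have $\mathbf E\sum K_{Q'}^2\le(1+\kappa)K$. So $\sum K_{Q'}^2\lesssim K$ with conditional probability at least $3/4$. On that event, (B.2) and Cauchy–Schwarz give

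$$
\sum_{j\le K}\hat f_n(x_j)\le C\sqrt{Km_{\eta h}^d}\,\|\hat f_n\|+C\eta hK .
$$

Choose $\eta$ with $C\eta\le c/4$, and compare with (D.1). ∎

We now prove that

$$
\varepsilon_n(\delta)\ge c\,(J_\delta\wedge N)/N-r_*^2. \tag{D.2}
$$

Together with Section D.1, this completes the proof of the theorem. For the laws of Lemma D.1, we have $\|\hat f_n-f_0\|^2\ge\frac12\|\hat f_n\|^2-r_*^2$. So it suffices to choose $h$ and $\pi$ such that, with probability at least $4\delta$,

$$
1\le K\le N\qquad\text{and}\qquad Kh^{2+a}\gtrsim J_\delta\wedge N .
$$

Note that $n\pi=8\delta$ gives $\mathbf P(K=1)\ge8\delta(1-8\delta)\ge4\delta$.

**Case 1: $\lambda\le2^{p+3}\delta$.** Define $h$ by $h^{p(1+a)}=\lambda/(2^{p+3}\delta)$. Then $h^{2+a}\asymp(\lambda/\delta)^{q/p}\gtrsim J_\delta$. If $h<r_*$, then (D.2) is trivial. Otherwise, take $\pi=(2z)^{-p}=8\delta/n$ and the event $K=1$.

**Case 2: $\lambda>2^{p+3}\delta$.** Take $h=1$. The constraint on $\pi$ becomes $n\pi\le\mu$, where $\mu=2^{-p}\lambda>8\delta$. Let

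$$
c_1=2^{-p-2}\wedge\frac1{4(p+5)},\qquad k=\lfloor c_1(J_\delta\wedge N)\rfloor .
$$

If $k<4$, take $n\pi=8\delta$ and the event $K=1$.

If $k\ge4$ and $\mu\ge2k$, take $n\pi=2k$. Chebyshev's inequality gives $\mathbf P(k\le K\le3k)\ge1/2$, and $3k\le N$.

If $k\ge4$ and $\mu<2k$, take $n\pi=\mu$, and put $\Lambda=\log(e+\ell/\lambda)$. Here $\lambda\le J_\delta/2$, so $J_\delta\le2\ell/\Lambda$ and $k\le2c_1\ell/\Lambda$. Since $\pi\le1/2$,

$$
\mathbf P(K=k)\ge(\mu/k)^ke^{-2\mu}\ge e^{-k(p+5)\Lambda}\ge\sqrt\delta\ge4\delta .
$$

This proves (D.2). ∎

## E Proofs of Corollaries 3.3 and 3.4

**Proof of Corollary 3.3.** For $N=1$ we have $\lambda=n^{1-p}$, and $J_\delta\gtrsim1$ whenever $\lambda>\delta$. This gives the formula for $\varepsilon_n(\delta)$.

The single cell is always regular, so Lemma C.1 and (B.4) give the upper bound in expectation. For the lower bound, Section D.1 gives the term $r_*^2$. Theorem 3.2 with $\delta=\lambda/16$ gives a constant error with probability greater than $\lambda/16$, and hence the term $n^{1-p}$.

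It remains to exhibit an estimator with risk $\lesssim r_*^2$ for every $p>1$. Let $w$ be the design density, choose $j$ with $h_j\asymp r_*$, and let $\tilde Y_i$ be $Y_i$ clipped at $\tau=r_*^{1-p'}$. Define

$$
\tilde f=\sum_l\phi_{jl}\cdot\frac1n\sum_i\frac{\tilde Y_i\phi_{jl}(X_i)}{w(X_i)} .
$$

Adding the approximation error, the clipping bias and the variance gives

$$
\mathbf E\|\tilde f-f_0\|^2\lesssim h_j^2+\tau^{2(1-\bar p)}+\frac{\tau^{2-\bar p}}{nh_j^a}\lesssim r_*^2 .
$$

Finally, each of $n^{1-p}$ and $n^{(1-p)q/p}$ is $O(r_*^2)$ exactly when $p\ge q$, and $p'=2$ exactly when $p\ge2$. ∎

**Proof of Corollary 3.4.** For $p=2$, we have $J_\delta\le\lambda+\ell$ and $\lambda/N=N/n\le r_*^2$. Theorem 3.2 bounds the squared error by $C\big((N/n)^{2/(2+a)}+\ell/N\big)$. Choosing $N\asymp n(\ell/n)^{(2+a)/(4+a)}$ gives the upper bound.

For the converse, note that the laws in Section D.2 already have constant $f_0$. We replace Section D.1 by such a law. In Lemma D.1, take $h=r_*$ and $n\pi=2k$, where $k=\lfloor cNr_*^{-a}\rfloor$ and $c\le1/8$. For large $n$ we have $k\ge4$. Also $z=1/r_*$, $\pi\le(2z)^{-2}$ and $f_0\le2cr_*$.

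With probability at least $1/4$, we have $k\le K\le3k$ and $\|\hat f_n\|^2\ge c_0c\,r_*^2/2$. For small $c$, this gives $\|\hat f_n-f_0\|^2\gtrsim r_*^2$.

Finally, $\lambda\ge1/n>\delta$ and $\ell\le n$ imply $J_\delta\gtrsim\ell/\log n$. For every $N\le n$, one of the two constructions therefore gives, with probability greater than $\delta$, a squared error of order at least

$$
1\wedge\Big((N/n)^{2/(2+a)}+\frac\ell{N\log n}\Big)\gtrsim\Big(\frac\ell{n\log n}\Big)^{2/(4+a)} .
$$

Since $2/(4+a)=2\gamma/(4\gamma+d)$, the proof is complete. ∎
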